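# ON THE AVERAGE NUMBER OF STEPS OF A FINITE PENALTY FUNCTION METHOD FOR LINEAR PROGRAMS WITH RANDOM SIGNS

Claude

*Autonomous unpublished manuscript*

## PREFACE

Chebotarev [1] solves a linear program by following the piecewise linear trajectory of minimizers of a quadratic penalty function. At each corner, one diagonal element of a factorized matrix changes. He reports that the method usually takes far fewer steps than the simplex method, but gives no estimate.

This paper asks whether such an advantage can be proved in the sign-invariant model, the classical setting for the average-case analysis of the simplex method. For the comparison to be fair, the work of finding the initial point of the trajectory must be counted too.

## ABSTRACT

Consider a linear program with $m$ equations whose sign constraints are reversed independently at random. The cost vector is assumed not to be orthogonal to any circuit of the matrix. For almost all costs and right-hand sides, the latter also taken with a random sign, the mean number of corners of the penalty trajectory, given that it exists, equals the mean size of a linearly independent set of columns.

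A randomized procedure is given which finds the initial point by steps of the same kind. For every integer matrix with entries of absolute value at most $a$, the complete method finds an optimal solution, or shows that there is none, in an expected number of
$$O\big(m^{3/2}\sqrt{\log m\,\log (ma)}\big)$$
steps. For matrices with independent $N(0,1/m)$ entries the expected number is $\Theta(m^{3/2})$. The bounds known for complete simplex methods in this model are quadratic.

## 1. INTRODUCTION

In the sign-invariant model the data of a linear program are fixed, and the direction of each inequality is chosen by a fair coin. Adler [2] and Haimovich [3] showed that a parametric simplex path then has linear expected length. This does not give an algorithm, because a point of the path must first be found.

Complete algorithms were analysed by Adler and Megiddo [4], Todd [5], and Adler, Karp and Shamir [6]. Under nondegeneracy assumptions, all three papers obtain $O(m^2)$ expected pivots, where $m$ is the smaller dimension of the program. For independent, identically distributed symmetric data, [4] also proves a quadratic lower bound for its algorithm. I know of no subquadratic bound for a complete pivoting method in this model. The analyses [7, 8] concern different models, and interior point methods are not compared here.

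The penalty trajectory of [1] has been studied again, for example in [9]. Related paths of parametric quadratic programs can have exponentially many corners [10, 11]. The behaviour of the trajectory under random signs seems not to have been considered.

We show first that it has at most $m$ corners on average. The main result concerns the initial point. We replace the infinite iteration used for it in [1] by a finite randomized procedure. Let $A$ be an integer matrix with entries at most $a$ in absolute value, and let the costs satisfy condition (H) below. Then the complete method takes at most
$$m^{3/2}\sqrt{(1+\ln m)\,\ln\big(1+(2m+1)a^2\big)}+10m+6$$
steps on average. This is subquadratic whenever $\log a=o(m/\log m)$. For an arbitrary real matrix the average is at most $m^2+10m+6$.

The matrix need not be nondegenerate, so sparse matrices are admitted. A step costs $O(n^2)$ operations for $n$ variables, which is the order of a dense simplex pivot when $n=O(m)$. The method is not itself a simplex method, since its working sets need not be bases.

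Several ingredients are borrowed. The count over sign vectors follows [2, 3], and Lemma 2(a) is a form of the classical count of the regions of an arrangement [12]. Introducing variables or constraints one at a time is familiar from [6, 13]. Perturbing a least squares problem so that the covariance of its solution is the inverse Hessian is a known sampling device [14]. The new point is that, with this perturbation, the probability of a corner is bounded by the square root of a second difference of log-determinants, and these differences can be summed.

## 2. UNIQUENESS AND COUNTING OF THE MINIMIZERS

Let $A$ be a real $m\times n$ matrix with columns $a_1,\dots,a_n$, where $m<n$. For $\sigma\in\{-1,1\}^n$ consider the program
$$\min p^Tx\quad\text{subject to}\quad Ax=b,\qquad \sigma_ix_i\ge0\quad(i=1,\dots,n).\tag{1}$$
The vector $\sigma$ is uniformly distributed. A program with inequality constraints takes this form after slack variables are added. Passing to its dual if necessary makes $m$ the smaller dimension.

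A set $S$ of indices is *independent* if the columns of $A_S$ are linearly independent; the empty set is included. A *circuit* is a nonzero solution of $Ad=0$ with minimal support. Throughout the paper we assume
$$p^Td\ne0\quad\text{for every circuit }d.\tag{H}$$
For any $A$ this holds for almost all $p$. It follows from the standing assumption of [1] that any $m+1$ columns of $A$, extended by the row $p^T$, are independent.

Let $K\subseteq\{1,\dots,n\}$, $q>0$, $c\in\mathbb R^m$ and $\eta\in\mathbb R^K$. For $x\in\mathbb R^K$ put $u=x+\eta$ and
$$f(x)=qp_K^Tx+\tfrac12|A_Kx-c|^2+\tfrac12\sum_{i\in K}\min(0,\sigma_iu_i)^2.\tag{2}$$
For $S\subseteq K$, let $f_S$ be the quadratic function obtained by replacing the last sum by $\sum_{i\in K\setminus S}u_i^2$. Its Hessian is
$$C_{K,S}=A_K^TA_K+I_{K\setminus S},$$
where $I_J$ is diagonal, with ones on $J$ and zeros elsewhere. This matrix is positive definite exactly when $S$ is independent. In that case $f_S$ has the minimizer
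$$x^{K,S}=C_{K,S}^{-1}\big(A_K^Tc-qp_K-I_{K\setminus S}\,\eta\big),\qquad u^{K,S}=x^{K,S}+\eta.\tag{3}$$
Note that $x^{K,S}$ depends neither on $\sigma$ nor on the $\eta_i$ with $i\in S$. It minimizes $f$ whenever
$$\sigma_iu_i^{K,S}\ge0\quad(i\in S),\qquad \sigma_iu_i^{K,S}\le0\quad(i\in K\setminus S).\tag{4}$$

**Lemma 1.** *The function $f$ is bounded below if and only if*
$$p_K=A_K^Ty+s\quad\text{for some }y,s\text{ with all }\sigma_is_i\ge0.\tag{5}$$
*In that case the minimizer is unique and depends continuously on $(q,c,\eta)$. At the minimizer, the set $T=\{i:\sigma_iu_i\ge0\}$ is independent and $x=x^{K,T}$.*

*Proof:* If (5) holds then, up to a constant, $f$ is the sum of $qy^T(A_Kx-c)+\frac12|A_Kx-c|^2$ and the terms $qs_iu_i+\frac12\min(0,\sigma_iu_i)^2$. Each of these is bounded below.

Conversely, let $f$ be bounded below. A quadratic function bounded below on a polyhedron attains its minimum there, so $f$ has a minimizer. At this point
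$$qp_K+A_K^T(A_Kx-c)+I_{K\setminus T}\,u=0,\tag{6}$$
which gives (5). By (6), a circuit supported in $T$ would be orthogonal to $p$. Hence $T$ is independent, and $x=x^{K,T}$.

Every quadratic piece of $f$ adjacent to $x$ is an $f_S$ with $S\subseteq T$, and so is strictly convex. This gives uniqueness. Finally, the minimizer is given by finitely many affine formulas (3) on the closed sets (4), so it is continuous. ||

Now let $(q,c,\eta)$ depend affinely on a parameter $t$ in an interval, with $q>0$. Call this family *regular* if, for every independent $S\subseteq K$, none of the functions $u_i^{K,S}(t)$, $i\in S$, vanishes identically, and no two of them have a common zero in the interval.

A *corner* for $\sigma$ is a value of $t$ at which the minimizer has some $u_i=0$. Its *label* is $(T,i)$, with $T$ as in Lemma 1.

**Lemma 2.** *(a) Suppose that $u_i^{K,S}\ne0$ for all independent $S\subseteq K$ and all $i\in S$. Then (4) is a bijection between the independent subsets of $K$ and the sign vectors on $K$ satisfying (5). In particular, these two sets always have the same size.*

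*(b) In a regular family only one $u_i$ vanishes at a corner. Let $S$ be independent and $i\in S$. If $u_i^{K,S}(t)$ has a zero in the interval, the label $(S,i)$ occurs for exactly two sign vectors on $K$, once for each. Otherwise it does not occur.*

*Proof:* Given an independent $S$, choose $\sigma$ satisfying (4). By Lemma 1, the set $T$ formed by $S$ and all zero coordinates of $u^{K,S}$ is independent, and $u^{K,S}=u^{K,T}$.

In case (a) it follows that $u^{K,S}$ has no zero coordinate, so $S$ determines $\sigma$. Lemma 1 gives the inverse map. The hypothesis of (a) holds for almost all $\eta$, while (5) does not involve $\eta$. This proves the last sentence of (a).

In case (b) it follows that $u^{K,S}(t)$ has at most one zero coordinate. The label $(S,i)$ determines $t$ as the zero of $u_i^{K,S}$. Then (4) determines every sign except $\sigma_i$, which is free. ||

Thus at a corner of a regular family one index enters or leaves $S$, and one diagonal element of $C_{K,S}$ changes. Independent sets have at most $m$ elements. Counting zero corners when there is no minimizer, we obtain from (b)
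$$\mathbf E(\text{number of corners of a regular family})\le2m.\tag{7}$$

## 3. THE CORNER POINTS OF THE TRAJECTORY

The trajectory $x(q)$, $0<q<\infty$, of [1] is the case $K=\{1,\dots,n\}$, $c=b$, $\eta=0$.

**Theorem 1.** *For every $A$ and almost all $(b,p)$, this family is regular. Moreover, conditionally on the existence of the trajectory:*

*(a) for all but finitely many $q$, the set $S=\{i:\sigma_ix_i(q)\ge0\}$ is uniformly distributed over the independent sets;*

*(b) if $b$ is also multiplied by an independent random sign, the expected number of corners equals the mean size of an independent set, and so is at most $m$.*

*Proof:* Write $x^{K,S}=\alpha-q\beta$, where $\alpha=C_{K,S}^{-1}A^Tb$ and $\beta=C_{K,S}^{-1}p$. The map $b\mapsto\alpha_S$ is onto, because $b=A_Sz$ gives $\alpha_S=z$. The map $p\mapsto\beta$ is also onto. So for almost all $(b,p)$ the ratios $\alpha_i/\beta_i$, $i\in S$, are finite, nonzero and distinct. This proves regularity, and (a) follows from Lemma 2(a).

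The zero $\alpha_i/\beta_i$ is positive for exactly one of $b$ and $-b$. By Lemma 2(b), all the trajectories together have $2\sum_S|S|$ corners. By Lemma 2(a), the number of trajectories is twice the number of independent sets. ||

Section 6 of [1] relies on a dense block $\Phi$ being small. The order of this block is $m-|S|$. If any $m$ columns of $A$ are independent, (a) shows that the order equals $j$ with probability proportional to $\binom n{m-j}$. Consecutive probabilities have ratio at most $m/(n-m+1)$. So for $n\ge2m$ the mean order is at most $m/(n-2m+1)$.

## 4. DESCRIPTION OF THE COMPLETE ALGORITHM

Fix $Q>0$ and $\omega_0\ge0$. Draw independent standard Gaussian vectors $g\in\mathbb R^m$ and $\xi\in\mathbb R^n$, and put
$$F(q,\omega,x)=qp^Tx+\tfrac12|Ax-b-\omega g|^2+\tfrac12\sum_{i=1}^n\min\big(0,\sigma_i(x_i+\omega\xi_i)\big)^2.$$
Except in Section 7, the columns are first renumbered by a uniformly random permutation. Write $K_k=\{1,\dots,k\}$.

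**Part 1.** Take $q=Q$, and let $\omega$ be infinitely large, in the sense explained below. Start with $x=0$ and carry out stages $k=1,\dots,n$.

Before stage $k$, the point $x$ minimizes $F$ subject to $x_k=\dots=x_n=0$. Put $x_k=t$, keep the later variables at zero, and let $\psi(t)$ be the minimum of $F$ over $x_1,\dots,x_{k-1}$. The minimizers are those of (2) with
$$K=K_{k-1},\qquad c=b+\omega g-ta_k,\qquad\eta=\omega\xi_K.$$
The function $\psi$ is convex and piecewise quadratic, and $\psi'=\partial F/\partial x_k$ is continuous. Follow the minimizers from $t=0$, in the direction in which $\psi$ decreases, until $\psi'(t)=0$. If this never happens, stop: (1) has no optimal solution.

**Part 2.** Keep $q=Q$ and follow the minimizer of $F$ as $\omega$ decreases to $\omega_0$.

**Part 3.** Follow the minimizer along $(q,\omega)=(\tau Q,\tau\omega_0)$ as $\tau$ decreases from 1 to 0. If the limit $\bar x$ is feasible for (1), it is optimal. Otherwise (1) is infeasible.

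For $\omega_0=0$, Parts 1 and 2 find the initial point $x(Q)$ exactly, and Part 3 is the algorithm of [1]. This choice is allowed when the family of Section 3 is regular. A choice $\omega_0>0$ is allowed for every $b$.

A *step* is the traversal of one segment. It needs a bounded number of triangular solves and one ratio test. After it, the factors of $C_{K,S}$ are updated for a change of one diagonal element, as in [1], or are bordered by one row and column. Each of these takes $O(n^2)$ operations.

In Part 1, the directions of the segments and the values of $\psi''$ on them do not involve $\omega$. The current point, $\psi'$ and the step lengths have the form $\alpha\omega+\beta$. Taking $\omega$ infinitely large means storing the pairs $(\alpha,\beta)$ and comparing them lexicographically.

**Lemma 3.** *With probability one the algorithm is well defined, finite and correct. The expected number of steps in Part 1 is the limit of the corresponding expectations for integers $\omega\to\infty$.*

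*Proof:* Fix $\omega>0$ in Part 1. For $i\in S$ we have $u_i^{K,S}(t)=x_i^{K,S}(t)+\omega\xi_i$, and the first term does not involve $\xi_S$. Given the other random variables, identical vanishing confines $\xi_i$ to a point. A common zero for $i$ and $j$ confines $(\xi_i,\xi_j)$ to a line. So the families are almost surely regular. For the same reason, no stage begins or ends at a corner.

In Part 2, and in Part 3 with $\omega_0>0$, the same argument applies after division by the positive parameter.

Almost surely all this holds for every positive integer $\omega$ at once. By Lemma 2(b), the number of steps is then bounded by a function of $n$. Each lexicographic comparison agrees with the ordinary one for large $\omega$. Hence the symbolic run coincides with the run for every large integer $\omega$, and bounded convergence applies.

If Part 1 stops, $\psi$ decreases linearly on an unbounded segment. By Lemma 1 the dual of (1) is then infeasible, so (1) has no optimal solution.

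Otherwise, let $S$ be the set belonging to the last segment of Part 3. Passing to the limit in (6) shows that $\bar x$ minimizes $F(0,0,\cdot)$. So $\bar x$ is feasible whenever (1) is. In that case (4) gives $\bar x_i=0$ for $i\notin S$. For small $\tau>0$, equation (6) supplies a dual feasible pair $(y,s)$ with $s_S=0$. By complementary slackness, $\bar x$ is optimal. ||

## 5. THE COST OF THE INITIAL POINT

Estimate (7), applied to every stage, suggests a quadratic total. To do better we must show that the introduction of one column rarely changes a given sign.

For an independent $S\subseteq K$ and $i\in S$, put
$$v(K,S,i)=1+\big(C_{K,S}^{-1}\big)_{ii}=\frac{\det C_{K,S\setminus\{i\}}}{\det C_{K,S}}.\tag{8}$$

**Lemma 4.** *Let $K'=K\cup\{k\}$ with $k\notin K$. Let $S'\subseteq K'$ be independent, $S=S'\cap K$ and $i\in S$. Put $v=v(K,S,i)$ and $v'=v(K',S',i)$. Then $v\le v'$. With $q=Q$, $c=b+\omega g$ and $\eta=\omega\xi$,*
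$$\lim_{\omega\to\infty}\mathbf P\big(u_i^{K,S}\,u_i^{K',S'}<0\big)=\frac\theta\pi,\qquad\text{where}\quad\theta=\arccos\sqrt{v/v'}\le\sqrt{\ln(v'/v)}.$$

*Proof:* Write $C=C_{K,S}$ and $C'=C_{K',S'}$, so that $C$ is a principal submatrix of $C'$. The Gaussian vector
$$h=A_{K'}^Tg-I_{K'\setminus S'}\,\xi_{K'}$$
has covariance $C'$ and is independent of $\xi_i$. By (3), the two quantities in question, divided by $\omega$, tend to
$$U=(C^{-1}h_K)_i+\xi_i,\qquad U'=(C'^{-1}h)_i+\xi_i.$$
Their variances are $v$ and $v'$. The cross-covariance of $C'^{-1}h$ and $h$ is the identity matrix. Therefore $\mathbf E\,UU'=(C^{-1})_{ii}+1=v$.

The correlation of $U$ and $U'$ is thus $\sqrt{v/v'}$, and in particular $v\le v'$. Centred jointly Gaussian variables with correlation $\cos\theta$ have opposite signs with probability $\theta/\pi$. Finally, $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$. ||

To add these probabilities we use an auxiliary experiment. Mark each column independently with probability $1/2$. Let $S_k$ be the set of marked columns in $K_k$, and let $s_k=|S_k|$. Let $\kappa$ be the largest $k\le n$ for which $S_k$ is independent. The mean waiting time for $m+1$ marks is $2m+2$, so
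$$\mathbf E(\kappa+1)\le2m+2.\tag{9}$$
For $k\le\kappa$ and $i\in S_{k-1}$, let $\theta_{ki}$ be the angle of Lemma 4 with $K=K_{k-1}$ and $S'=S_k$. Define
$$M=\frac2\pi\,\mathbf E\sum_{k=1}^{\kappa}\ \sum_{i\in S_{k-1}}\theta_{ki}.\tag{10}$$

**Lemma 5.** *For any fixed order of the columns, and hence also for a random order, the expected number of steps of the algorithm lies between $M$ and $M+10m+6$.*

*Proof:* Consider stage $k$ for a finite $\omega$. By convexity, a corner at $t^*$ is passed exactly when $t^*\psi'(t^*)<0$. By Lemma 2(b), a label $(S,i)$ which occurs determines $t^*$ and two sign vectors on $K_{k-1}$. For both of them (5) holds, so stage $k$ is reached.

Let $S'$ be either $S$ or $S\cup\{k\}$. Let $\chi_{S'}(t)$ be the value of the quadratic $f_{S'}$ in $k$ variables at the point $(x^{K_{k-1},S}(t),t)$. The two values of $\sigma_k$ switch the penalty of the $k$-th variable on and off at $t^*$. So $\psi'(t^*)$ equals $\chi_S'(t^*)$ for one value of $\sigma_k$, and $\chi'_{S\cup\{k\}}(t^*)$ for the other.

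Suppose that $S'$ is independent. Then $\chi_{S'}$ is strictly convex, and its minimum point $t'$ corresponds to $x^{K_k,S'}$. The inequality $t^*\chi'_{S'}(t^*)<0$ says that $t^*$ lies strictly between $0$ and $t'$. This happens exactly when the affine function $u_i^{K_{k-1},S}(t)$ has opposite signs at $0$ and $t'$, which is the event of Lemma 4.

Each such pair $(S',i)$ accounts for two of the $2^k$ sign vectors on $K_k$. In the limit it therefore contributes $2\cdot2^{-k}\theta/\pi$ to the expected number of corners. Since $\mathbf P(S_k=S')=2^{-k}$, these contributions add up to $M$.

Suppose now that $S$ is independent but $S'$ is not. Then $S'$ contributes at most $2m\cdot2^{-k}$. The events $S_k=S'$ of this kind imply $k=\kappa+1$, so they are disjoint. Their total contribution is at most $2m$.

Apart from these corners, a stage has at most two steps: one ending at a sign change of $u_k$, and the last one. By Lemma 2(a), stage $k$ is reached with probability $\mathbf P(\kappa\ge k-1)$. By (9), the extra steps number at most $4m+4$ on average. By (7), Parts 2 and 3 take at most $2m+1$ steps each on average. ||

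Now let the order be random. Put $K=K_\kappa$, $B=S_\kappa$ and $r=|B|\le m$. Let $B_s$ consist of the first $s$ elements of $B$.

Subsets of independent sets are independent. Hence permuting the first $\kappa$ columns, together with their marks, changes neither $\kappa$ nor the sets of columns $K$ and $B$. It follows that, *given these two sets, the order of the columns in $K$ is uniform.*

**Lemma 6.** *For any numbers $0=w_0<w_1\le\dots\le w_m$,*
$$M^2\le m\Big(\sum_{j=1}^m\frac1{w_j}\Big)\ \mathbf E\sum_{s=1}^r(w_{r+1-s}-w_{r-s})\sum_{i\in B_s}\ln v(K,B_s,i).\tag{11}$$

*Proof:* Give the term $(k,i)$ of (10) the weight $W_k=w_{r+1-s_k}$. By the Cauchy–Schwarz inequality,
$$M^2\le\frac4{\pi^2}\ \mathbf E\sum_{k,i}\frac1{W_k}\ \cdot\ \mathbf E\sum_{k,i}W_k\theta_{ki}^2.\tag{12}$$

Given the sets $K$ and $B$, each value $s=0,\dots,r$ occurs in the sequence $s_0,\dots,s_\kappa$ an expected $(\kappa+1)/(r+1)$ times. For each $k$ there are at most $r$ indices $i$. Since $r/(r+1)\le m/(m+1)$, inequality (9) bounds the first expectation in (12) by $2m\sum_j1/w_j$.

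In the second expectation write
$$W_k=\sum_{s=s_k}^r(w_{r+1-s}-w_{r-s}).$$
Fix $s$, and let $k(s)$ be the last $k\le\kappa$ with $s_k=s$. The coefficient of $w_{r+1-s}-w_{r-s}$ is then the sum of $\theta_{ki}^2$ over $k\le k(s)$. By Lemma 4,
$$\theta_{ki}^2\le\ln v(K_k,S_k,i)-\ln v(K_{k-1},S_{k-1},i).$$
For each $i$ these differences telescope, and $v\ge1$. Therefore
$$\sum_{k\le k(s)}\ \sum_{i\in S_{k-1}}\theta_{ki}^2\ \le\ \sum_{i\in B_s}\ln v(K_{k(s)},B_s,i)\ \le\ \sum_{i\in B_s}\ln v(K,B_s,i).$$
The last inequality uses $v\le v'$ once for each further column of $K$. Since $8/\pi^2<1$, (11) follows. ||

**Theorem 2.** *Let (H) hold and let $b$ be arbitrary. The algorithm finds an optimal solution of (1) or shows that there is none. The expected number of steps, over $\sigma$ and the random choices of the algorithm, is at most*
$$\min\Big\{m^2,\ m\sqrt{(1+\ln m)\,D}\Big\}+10m+6,\qquad\text{where}\quad D=\mathbf E\ln\frac{\det C_{K,\emptyset}}{\det C_{K,B}}.\tag{13}$$
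*If $A$ has integer entries of absolute value at most $a$, then*
$$D\le m\ln\big(1+(2m+1)a^2\big).$$

*Proof:* By Lemmas 3 and 5 it suffices to bound $M$.

Since $\theta_{ki}\le\pi/2$, we have $M\le\mathbf E\sum_{k\le\kappa}s_{k-1}$. In this sum each value $s<m$ occurs at most twice on average, and the value $m$ at most once on average. Hence $M\le m^2$.

Next take $w_j=j$ in (11). Given $K$, $B$ and $B_s$, the last element of $B_s$ is uniformly distributed in $B_s$. By (8), and conditionally on $K$ and $B$,
$$\mathbf E\sum_{i\in B_s}\ln v(K,B_s,i)=s\,\mathbf E\ln\frac{\det C_{K,B_{s-1}}}{\det C_{K,B_s}}.$$
The logarithm is nonnegative, so we may replace the factor $s$ by $m$. The sum over $s$ then telescopes, and we get $M^2\le m^2(1+\ln m)D$.

For an integer matrix, $\det C_{K,B}$ is a positive integer. By Hadamard's inequality,
$$\det C_{K,\emptyset}=\det(I+A_KA_K^T)\le\prod_{l=1}^m\Big(1+\sum_{j\in K}A_{lj}^2\Big)\le(1+\kappa a^2)^m.\tag{14}$$
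Jensen's inequality and (9) complete the proof. ||

## 6. APPLICATION TO RANDOM MATRICES

In this section the data are random and independent of $\sigma$, and (H) is assumed to hold almost surely. If the distribution of the program is already invariant under sign changes, the signs $\sigma$ do not alter it.

**Theorem 3.** *Let $A=\bar A$ or $A=[I,\bar A]$. Suppose the entries of $\bar A$ are independent, with mean squares at most $a^2$ and densities at most $\rho$, where $a,\rho\ge1$. Then the expected number of steps is at most*
$$m^{3/2}\sqrt{(1+\ln m)\big[\ln(1+(2m+1)a^2)+2\ln(2e\rho)\big]}+10m+6.$$

*Proof:* Almost surely the independent sets are all the sets of size at most $m$. So $(K,B)$ is independent of $A$. The first inequality in (14) and Jensen's inequality give
$$\mathbf E\ln\det C_{K,\emptyset}\le m\ln(1+(2m+1)a^2).$$

The Schur complement of $A_B^TA_B$ in $C_{K,B}$ is at least the identity. Hence $\det C_{K,B}\ge\det A_B^TA_B$. By the Cauchy–Binet formula, this is at least the square of a minor of $\bar A$, whose position depends only on $B$ and whose order is at most $m$. An empty minor equals 1.

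Write this minor as the product of its pivots in Gaussian elimination. Each pivot is one entry minus a function of other entries, so its density is at most $\rho$. Any $X$ with such a density satisfies $\mathbf E\ln|X|\ge-\ln(2e\rho)$; the extreme case is the uniform distribution on $[-1/(2\rho),1/(2\rho)]$. Thus $\mathbf E\ln\det C_{K,B}\ge-2m\ln(2e\rho)$. Now average (13) over $A$, using the concavity of the square root. ||

For example, take an inequality-constrained program with independent standard Gaussian data. The present method needs $O(m^{3/2}\log m)$ steps on average, whereas the algorithm of [4] needs $\Theta(m^2)$ pivots. The next theorem shows that the exponent $3/2$ is exact for the present method.

**Theorem 4.** *If the entries of $A$ are independent $N(0,1/m)$ variables, the expected number of steps lies between $c_1m^{3/2}$ and $c_2m^{3/2}$, where $c_1$ and $c_2$ are positive absolute constants.*

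*Proof:* Below, $c$ denotes positive absolute constants. Again $(K,B)$ is independent of $A$. We use the identity
$$1/(C^{-1})_{ii}=\min\{x^TCx:\ x_i=1\}.$$

*Upper bound.* Let $i\in S\subseteq K$ with $|S|=s\le m$. Let $\delta$ be the distance from $a_i$ to the span of the other columns of $A_S$. If $x_i=1$, then
$$\delta\le|A_Sx_S|\le|A_Kx|+\|A_K\|\,|x_{K\setminus S}|\le\sqrt{1+\|A_K\|^2}\ \sqrt{x^TC_{K,S}\,x}.$$
Therefore $v(K,S,i)\le(1+\|A_K\|^2)(1+\delta^{-2})$.

The standard bound for the norm of a Gaussian matrix gives $\mathbf E_A\|A_K\|^2\le c(1+\kappa/m)$. The variable $m\delta^2$ is chi-square with $m+1-s$ degrees of freedom. So $\mathbf E\delta^2\le1$ and $\mathbf E\ln\delta^2\ge\ln\frac{m+1-s}m-c$. Together these give
$$\mathbf E_A\ln v(K,S,i)\le\ln\frac{c(m+\kappa)}{m+1-s}.$$
Take $w_j=\sqrt j$ in (11), and put $j=r+1-s\le m+1-s$. By (9),
$$\mathbf E_AM^2\le m\cdot2\sqrt m\cdot m\ \mathbf E\sum_{j=1}^m\frac1{\sqrt j}\ln\frac{c(m+\kappa)}j=O(m^3).$$

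*Lower bound.* We may suppose $m\ge2$. In (10) keep only the terms with $k\le m$ and with both $i$ and $k$ marked. Their expected number is $m(m-1)/8$. It is enough to show that each has $\mathbf E_A\theta_{ki}\ge c/\sqrt m$.

Put $L=K_k\setminus\{i,k\}$, and define a symmetric $m\times m$ matrix $R$ by
$$z^TRz=\min_{x\in\mathbb R^L}\big(|z+A_Lx|^2+|x_{L\setminus S_k}|^2\big).$$
Then $0\preceq R\preceq I$ and $R\ne0$. Also $R$ is independent of $a_i$ and $a_k$. Put $\alpha=a_i^TRa_i$, $\beta=a_k^TRa_k$ and $\gamma=a_i^TRa_k$. In Lemma 4 we have
$$v=1+\frac1\alpha,\qquad v'=1+\frac1{\alpha-\gamma^2/\beta},\qquad\text{so}\qquad\sin^2\theta_{ki}=1-\frac v{v'}\ge\frac{\gamma^2}{\alpha\beta(1+\alpha)}.$$

Condition on $R$, and let $\mu=\operatorname{tr}R/m\le1$. Then
$$\mathbf E\alpha=\mathbf E\beta=\mu,\qquad \mathbf E\gamma^2=\frac{\operatorname{tr}R^2}{m^2}\ge\frac{\mu^2}m,\qquad\mathbf E\gamma^4\le9(\mathbf E\gamma^2)^2.$$
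By the Paley–Zygmund inequality, $\gamma^2\ge\mu^2/(2m)$ with probability at least $1/36$. By Markov's inequality, $\max(\alpha,\beta)>144\mu$ with probability at most $1/72$. So $\sin^2\theta_{ki}\ge c/m$ with probability at least $1/72$.

Both bounds now follow from Lemma 5. ||

## 7. APPLICATION TO DYNAMIC AND BLOCK-ANGULAR PROGRAMS

For the two structures treated in [1], the order of the columns can be chosen to suit the matrix.

In a *dynamic* program the columns form $N$ groups of at most $w$ columns each. Two columns have a common nonzero row only if their groups are equal or consecutive. We order the groups by nested dissection: first the left half, then the right half, each ordered recursively, and the middle group last.

In a *block-angular* program there are $n_0$ coupling columns and blocks of at most $w$ columns each. Different blocks have no common nonzero row. We put the coupling columns last.

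**Theorem 5.** *Let (H) hold, and let the entries of $A$ be arbitrary real numbers. With these orders, the expected number of steps is at most*
$$\tfrac12\,nw\lceil\log_2(N+1)\rceil+10m+6$$
*for a dynamic program, and at most*
$$\tfrac12\,n(w+n_0)+10m+6$$
*for a block-angular program.*

*Proof:* Join two columns if they have a common nonzero row. The matrix $C_{K_k,S}$ is block diagonal, with one block for each connected component of the graph induced on $K_k$. So $\theta_{ki}=0$ unless $i$ lies in the component of $k$. Moreover $\theta_{ki}\le\pi/2$, and $i$ is marked with probability $1/2$. By (10), $M$ is at most half the number of pairs $i<k$ which are connected within $K_k$.

In the dynamic case, let $k$ belong to the middle group of an interval of the dissection. The groups bordering this interval come later, so the component of $k$ lies inside the interval. A column $i$ belongs to at most $\lceil\log_2(N+1)\rceil$ intervals, and each of them supplies at most $w$ columns $k$.

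In the block-angular case, $k$ must be a coupling column or lie in the block of $i$. In both cases Lemma 5 completes the proof. ||

## 8. CONCLUSION

Under random signs and for generic data, the trajectory of [1] has at most $m$ corners on average, whatever the matrix. The larger cost is that of reaching it. Under condition (H), this can be done in $m^{3/2}$ steps up to logarithmic factors, both for integer matrices with polynomially bounded entries and for the random matrices of Section 6. For these matrices the complete method improves on the quadratic bounds of [4–6].

Two limitations remain. First, as in [4–6], the averages in Theorems 2–5 are over all sign vectors, including the many for which the program has no optimal solution. Second, for unrestricted real matrices Theorem 2 gives only a quadratic bound. Whether some pivoting method is subquadratic on average for every real matrix, and whether the exponent $3/2$ can be lowered to 1 by another choice of initial procedure, are left open.
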